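\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\Res}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathfrak e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Local relative bounds and the exact eigenvalue shift\\ for kernel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a relative concentration inequality for each eigenvalue of a random kernel
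matrix. It needs no positivity, summability of the spectrum or spectral gap, and its
variance term involves only eigenfunctions whose eigenvalues are close to the one under
study. It sharpens the main theorem of Araya Valdivia and removes its summability
hypothesis. For dot product kernels on $\mathbb S^{d-1}$ with a power law spectrum, the
relative error of the $i$-th eigenvalue drops from $\sqrt{i/n}$ to
$\sqrt{i^{(d-2)/(d-1)}/n}+i/n$, up to logarithms. We show that both terms are attained,
and find their constants. In particular, for $i$ between $n^{1-1/d}$ and $n$, up to
logarithms, the relative error is $(\theta+o(1))\,i/n$ with an explicit deterministic
$\theta$. For the hemisphere random geometric graph,
$\theta=\frac{2\pi(d-1)}{d}\cot\frac\pi d$.
\end{abstract}

\section{Introduction}

Spectral methods in learning and in network analysis use the eigenvalues of a kernel
matrix $T_n$ in place of those of an integral operator $T_W$. These eigenvalues tend to
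zero, so the natural error measure is relative. We ask how large the relative error of
the $i$-th eigenvalue is, for $i$ ranging from $1$ almost to the sample size $n$.

For kernels of arbitrary sign, Araya Valdivia \cite[Thm.~1]{AV} proved the following.
Suppose that the eigenpairs $(\lambda_k,\phi_k)$ of a bounded kernel satisfy
\begin{equation}\tag{H}
\Big\|\sum_k|\lambda_k|\phi_k^2\Big\|_\infty<\infty .
\end{equation}
Then, for fixed $i$ and large $n$, with probability $1-\alpha$ the relative error is at
most a constant times
\begin{equation}\label{eq:AV}
\sqrt{\V_1(R(i))\log(R(i)/\alpha)/n},\qquad
\V_1(R)=\Big\|\sum_{k\le R}\phi_k^2\Big\|_\infty .
\end{equation}
Here $R(i)\ge i$ is a truncation rank with $\sum_{k>R(i)}|\lambda_k|<|\lambda_i|$.
Hypothesis (H) fails for the classical random geometric graph, and its removal is left
open in \cite{AV}. Also, $\V_1(R(i))\ge i$, so \eqref{eq:AV} cannot go below the order
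$\sqrt{i/n}$.

Theorem~\ref{thm:main} removes (H), gives an explicit condition on $n$, and replaces
$\V_1(R(i))$ by a variance that is local in the spectrum. Distant eigenvalues enter only
through a term of order $1/n$, up to a logarithm. Theorem~\ref{thm:linear} identifies
the leading fluctuation of an isolated eigenvalue.

Theorem~\ref{thm:sphere} shows that the resulting rates are the true ones on the sphere.
There are two regimes. Below $i=n^{1-1/d}$, the error comes from the splitting of a
multiple eigenvalue. Above it, the error is a deterministic shift of order $i/n$, which
we compute. This shift is much larger than the spectral gaps, so it cannot be read off
an expansion around an isolated eigenvalue. We obtain it from a self-consistent equation
for the resolvent.

\subsection*{Overview}
Section~\ref{sec:prelim} fixes the setting and reviews earlier work.
Section~\ref{sec:main} states the general results and the steps of their proof, and
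Section~\ref{sec:rates} turns them into rates. Sections~\ref{sec:dot} and~\ref{sec:ex}
treat dot product kernels and geometric graphs. The proofs are collected in the Appendix.

\subsection*{Notation}
We write $x\lesssim y$ for $x\le Cy$. Constants are absolute in the results of
Section~\ref{sec:main}, and may depend on the kernel in the applications. The symbol
$\|\cdot\|$ denotes a Hilbert or operator norm, and $\|\cdot\|_q$ the norm of $L^q(\mu)$.
For a random vector or operator, $\|Z\|_{(q)}=(\E\|Z\|^q)^{1/q}$. A symmetric matrix $B$
has $\ind_+B$ positive and $\ind_-B$ negative eigenvalues.

\section{Preliminaries}\label{sec:prelim}

Let $(\Omega,\mu)$ be a probability space and let $W:\Omega^2\to\R$ be symmetric,
measurable and square integrable. Let $(\lambda_k,\phi_k)$ be the eigenpairs with
$\lambda_k\ne0$ of the operator $T_Wf=\int W(\cdot,y)f(y)\,d\mu(y)$, where the $\phi_k$
are orthonormal and $|\lambda_1|\ge|\lambda_2|\ge\cdots$. For independent
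$X_1,\dots,X_n$ with law $\mu$, put
\[
T_n=\frac1n\big(W(X_j,X_{j'})\big)_{j,j'\le n}.
\]
For a function of two variables, $\|\cdot\|_\infty$ means the larger of the essential
supremum under $\mu\otimes\mu$ and the essential supremum of the diagonal under $\mu$.
No relation between the diagonal of $W$ and its eigenpairs is assumed. In particular,
matrices with zero diagonal are covered.

Let $\lambda_1^+\ge\lambda_2^+\ge\cdots$ be the positive eigenvalues of $T_W$, padded
with zeros if necessary, and define $\lambda_i^+(T_n)$ in the same way. Negative
eigenvalues are handled by passing to $-W$. The signs must be kept apart, because an
ordering by modulus can match $\lambda$ with an approximation of $-\lambda$. For $t>0$,
let $N_n(t)$ be the number of eigenvalues of $T_n$ exceeding $t$, and let
$N_\pm(t)=\#\{k:\pm\lambda_k>t\}$.

\subsection{Related work}
Koltchinskii and Gin\'e \cite{KG} proved convergence of the spectrum and a central limit
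theorem. Limit laws for a fixed simple eigenvalue were later found for Lipschitz kernels
by Chatterjee and Huang \cite{CH}, and for bounded kernels by Aalipur \cite{Aal}. These
results are asymptotic and do not let the index grow.

Apart from \cite{AV}, the relative finite sample bounds that we know of concern positive
kernels or covariance operators. Braun \cite{Braun} and Barzilai and Shamir \cite{BS}
use Ostrowski's theorem, which leads to a global variance as in \eqref{eq:AV}. Rei\ss{}
and Wahl \cite{RW} and Jirak and Wahl \cite{JW} obtain local bounds by weighting the
empirical covariance with a resolvent. We take this idea from them. The closest result
for kernel matrices is due to Stankewitz and Wahl \cite{SW}. It treats isolated
eigenvalues of continuous, positive, trace class kernels. Section~\ref{sec:rates}
compares these results with ours.

\section{Main results}\label{sec:main}

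For $\lambda>0$ and $0<\eps\le1/2$, define
\begin{align*}
\D(\lambda)&=1\vee\sum_k\Big(1\wedge\frac{\lambda_k^2}{\lambda^2}\Big),\\
\M(\lambda)&=1\vee\Big\|\sum_k\Big(1\wedge\frac{\lambda_k^2}{\lambda^2}\Big)\phi_k^2\Big\|_\infty
\vee\frac1\lambda\Big\|W-\sum_{|\lambda_k|>\lambda}\lambda_k\,\phi_k\otimes\phi_k\Big\|_\infty,\\
\V(\lambda,\eps)&=\Big\|\sum_{|\lambda_k-\lambda|\le\lambda/2}
\frac{\eps\lambda}{|\lambda_k-\lambda|+\eps\lambda}\,\phi_k^2\Big\|_\infty .
\end{align*}
The first two are effective dimensions, and the third is the local variance. We have
$\D\le\M$ and $\V\le4\M$. All three are finite for every bounded kernel. Indeed,
$|W|\le1$ gives $\sum_k\lambda_k^2\phi_k^2\le1$, so that $\M(\lambda)\le2\lambda^{-2}$
for $\lambda\le1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\lambda>0$,
$0<\eps\le1/2$ and $0<\alpha<1$ satisfy
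\begin{equation}\label{eq:cond}
n\eps^2\ge C_0\Big(\V(\lambda,\eps)\log\frac{2\D(\lambda)}\alpha
+\eps\,\M(\lambda)\log\frac{2n}\alpha\Big).
\end{equation}
Then, with probability at least $1-\alpha$,
\[
N_n((1+\eps)\lambda)\le\#\{k:\lambda_k>\lambda\},\qquad
N_n((1-\eps)\lambda)\ge\#\{k:\lambda_k\ge\lambda\}.
\]
In particular, if $\lambda=\lambda_i^+$, then
$|\lambda_i^+(T_n)-\lambda_i^+|\le\eps\lambda_i^+$ with this probability.
\end{theorem}

To compare with \eqref{eq:AV}, fix a bounded kernel and an eigenvalue $\lambda>0$. As
$\eps\to0$, $\V(\lambda,\eps)$ tends to
$\V_0=\|\sum_{\lambda_k=\lambda}\phi_k^2\|_\infty$. For large $n$ the relative error is
therefore $\lesssim\sqrt{\V_0\log(2\D/\alpha)/n}$. Since $\V_0\le\V_1(R(i))$ and
$\D\le R(i)+1$, this contains the theorem of \cite{AV}. It does not use (H), and its
variance involves a single eigenspace.

\begin{theorem}\label{thm:linear}
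Let $\lambda=\lambda_i^+=\dots=\lambda_{i+\nu-1}^+>0$ have multiplicity $\nu$. Suppose
that all other eigenvalues are at distance at least $g\lambda$ from $\lambda$, where
$0<g\le1/2$. Let $\gamma_1\ge\dots\ge\gamma_\nu$ be the eigenvalues of
$\Gamma=\big(\frac1n\sum_j\phi_k(X_j)\phi_{k'}(X_j)\big)_{\lambda_k=\lambda_{k'}=\lambda}$,
and put
\[
\zeta=\Big(\frac{\V(\lambda,g)}g+\M(\lambda)\Big)\frac{\log(2n/\alpha)}n .
\]
If $\zeta/g$ is below a suitable absolute constant, then with probability at least
$1-\alpha$,
\[
\max_{1\le k\le\nu}\Big|\frac{\lambda_{i+k-1}^+(T_n)}\lambda-\gamma_k\Big|\lesssim\zeta .
\]
\end{theorem}

Condition \eqref{eq:cond} is easy to solve when short spectral intervals carry little mass.

\begin{cor}\label{cor:weyl}
Suppose that $\M(\lambda)\le M\le n$ and that
$\|\sum_{|\lambda_k-\lambda|\le t\lambda}\phi_k^2\|_\infty\le V+tM$ for $0\le t\le1/2$.
Then the conclusion of Theorem~\ref{thm:main} holds with
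\[
\eps=C\Big(\sqrt{\frac{V\log(2\D(\lambda)/\alpha)}n}
+\frac Mn\log\frac{2n}\alpha\,\log\frac{2n}M\Big),
\]
provided that $\eps\le1/2$. Here $C$ is an absolute constant.
\end{cor}

\subsection{Three steps: truncation, elimination and concentration}\label{sec:steps}

Dividing $W$ by $\lambda$, we assume that $\lambda=1$.

\medskip\noindent\textbf{Truncation step.}
Put $\tau=1/64$ and $R=\#\{k:|\lambda_k|>\tau\}$, so that $R\lesssim\D$. Let
\[
\phi=(\phi_k)_{k\le R},\qquad\Lambda=\diag(\lambda_k)_{k\le R},\qquad
U(x,y)=W(x,y)-\phi(x)^T\Lambda\phi(y).
\]
Then $T_n=\Phi\Lambda\Phi^T+E$, where $\Phi$ has rows $n^{-1/2}\phi(X_j)^T$ and
$E=\frac1n(U(X_j,X_{j'}))$. We never expand $U$ pointwise, and we do not need $\|E\|$ to
be as small as $\eps$.

\medskip\noindent\textbf{Elimination step.}
For $|z|>\|E\|$, define
\begin{equation}\label{eq:G}
G(z)=z\Phi^T(z-E)^{-1}\Phi
=\Phi^T\Phi+z^{-1}\Phi^TE\Phi+z^{-1}(E\Phi)^T(z-E)^{-1}E\Phi .
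\end{equation}
The residual affects the large eigenvalues only through this matrix.

\begin{proposition}\label{prop:count}
If $t>\|E\|$, then $N_n(t)=\ind_+(G(t)-t\Lambda^{-1})-\ind_-\Lambda$.
\end{proposition}

\noindent\textbf{Concentration step.}
Since $T_U\phi=0$, the last two terms of \eqref{eq:G} are of order $\M/n$ up to a
logarithm, although $\|E\|$ may be of order one.

\begin{proposition}\label{prop:res}
Let $q\ge2\vee\log2n$, and suppose that $r=\M q/n$ is below a suitable absolute constant.
With probability at least $1-3e^{-q}$,
\[
\|E\|\le\tfrac14,\qquad\|E\Phi\|^2\lesssim r,\qquad\|\Phi^TE\Phi\|\lesssim r,
\]
and hence $\sup_{|z|\ge1/2}\|G(z)-\Phi^T\Phi\|\lesssim r$. The same holds if $E$ and
$\Phi$ are restricted to a fixed subset of the sample.
\end{proposition}

\begin{proposition}\label{prop:gram}
Let $\Delta=\diag(\Delta_k)_{k\le R}$ be positive definite, let $q\ge2\vee\log2R$, and put
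$r'=\frac qn\|\sum_{k\le R}\Delta_k^{-1}\phi_k^2\|_\infty$. With probability at least
$1-e^{-q}$,
\[
\|\Delta^{-1/2}(\Phi^T\Phi-I)\Delta^{-1/2}\|\lesssim\sqrt{\|\Delta^{-1}\|\,r'}+r'.
\]
\end{proposition}

Proposition~\ref{prop:gram} is a form of Rudelson's inequality \cite{Rud}. Bounding
$\|E\|$ by decoupling and a matrix moment inequality is also a known method
\cite{MMM,KRM}. Here it has to deliver the smaller bounds on $E\Phi$ and $\Phi^TE\Phi$
as well.

\section{Rates and further related work}\label{sec:rates}

Let $W$ be bounded, with $\|\phi_k\|_\infty\lesssim k^s$ for some $s\ge0$. We consider two
types of decay:
\begin{itemize}
\item[(P)] $|\lambda_k|=ck^{-\delta}(1+O(1/k))$, with $\delta>s+\frac12$ and $\delta\ne2s+1$;
\item[(E)] $|\lambda_k|\asymp e^{-\delta k}$, with $\delta>0$.
\end{itemize}
Under (E), or under (P) with $\delta>2s+1$, the spectral expansion converges uniformly.
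In these cases we assume that it also represents $W$ on the diagonal.

At $\lambda=|\lambda_i|$, Corollary~\ref{cor:weyl} applies with $V\asymp i^{2s}$ and
$M\asymp i^{2s+1}$. To bound the last term of $\M$, sum the tail of the expansion in the
uniformly convergent cases. Otherwise, bound $W$ and the finite sum separately. Omitting
logarithms, the relative errors are as follows, as long as they are small.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
Assumption&\cite[Thm.~2]{AV}&Corollary~\ref{cor:weyl}\\\hline
(P), $s=0$, $\delta>1$&$i^{1/2}n^{-1/2}$&$n^{-1/2}+i/n$\\
(P), $s\ge1$, $\delta>2s+1$&$i^{\frac\delta{\delta-1}(s+\frac12)}n^{-1/2}$&$i^sn^{-1/2}+i^{2s+1}/n$\\
(P), $s+\frac12<\delta<2s+1$&not covered&$i^sn^{-1/2}+i^{2s+1}/n$\\
(E)&$i^{s+1/2}n^{-1/2}$&$i^sn^{-1/2}+i^{2s+1}/n$
\end{tabular}
\end{center}
The hypotheses of \cite{AV} are upper bounds, whereas (P) and (E) also control the
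spacing of the eigenvalues. Without any such control, Theorem~\ref{thm:main} still gives
$\sqrt{\M/n}$ up to a logarithm, since $\V\le4\M$.

For positive kernels, the eigenvalue inequalities of \cite{RW} are also free of gaps.
They assume that all linear combinations of the $\phi_k$ are uniformly sub-Gaussian,
which fails for spherical harmonics. The bounds of \cite[Cor.~4]{JW} need only moments,
but are limited to $i\lesssim\sqrt n$.

The result of \cite[Thm.~2.6]{SW} is expressed through the relative rank
$\mathbf r=\sum_{\lambda_k\ne\lambda}\lambda_k/|\lambda_k-\lambda|+\nu/g$, where $g$ is
the relative gap. It bounds the root mean square relative error in a cluster by a
multiple of $\sqrt{\nu\log n/n}+\mathbf r\log n/n$. Besides Mercer's conditions and a
local Weyl law, it requires $\mathbf r\log n/n\lesssim g$. For the positive kernels of
the next section, this confines it to $i=o(n^{1-1/d})$. Theorem~\ref{thm:main} gives the
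same order for every single eigenvalue and continues up to $i\asymp n/\log n$. It also
covers indefinite kernels outside the trace class. Unlike \cite{SW}, we do not treat
eigenvectors.

\section{Dot product kernels}\label{sec:dot}

Let $\mu$ be the uniform measure on $\mathbb S^{d-1}$, where $d\ge3$, and put $m=d-1$.
Let $W(x,y)=f(\langle x,y\rangle)$ with $f$ bounded. On the spherical harmonics of degree
$l$, the operator $T_W$ acts as a scalar $\lambda_l^*$. This space has dimension
$d_l=\frac{2}{(m-1)!}l^{m-1}(1+O(1/l))$. By the addition theorem, the squares of an
orthonormal basis sum to $d_l$ at every point \cite[Ch.~1]{DX}. We assume that
\begin{equation}\tag{S}
\lambda_l^*=c_l\,l^{-m/p}\big(1+O(1/l)\big)\quad\text{as }l\to\infty,
\qquad0<p<2,\quad p\ne1,
\end{equation}
where $(c_l)$ is a periodic real sequence with at least one positive term. If $p<1$, we
also assume that $f$ is continuous. Then $\lambda_i^+\asymp i^{-1/p}$, and (H) holds
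exactly when $p<1$. Let $a_\pm$ be $2/m!$ times the average of $(\pm c_l\vee0)^p$ over a
period, and put
\[
\theta=-\pi p\,\frac{\cos\pi p+a_-/a_+}{\sin\pi p}.
\]

\begin{theorem}\label{thm:sphere}
Assume \textup{(S)}. There are constants $C$ and $A$, depending only on $f$ and $d$, such
that the following hold. In \textup{(b)} and \textup{(c)}, $i=i_n$ is a deterministic
sequence and $n\to\infty$.
\begin{itemize}
\item[\textup{(a)}] For $i\le n$, with probability at least $1-\alpha$,
\[
\Big|\frac{\lambda_i^+(T_n)}{\lambda_i^+}-1\Big|
\le C\Big(\sqrt{\frac{i^{1-1/m}\log(2i/\alpha)}n}
+\frac in\log\frac{2n}\alpha\,\log\frac{2n}i\Big),
\]
provided that the right side is at most $1/2$.
\item[\textup{(b)}] Let $i\to\infty$ with $i\le n^{1-1/d}/\log^5n$. Suppose that
$\lambda_i^+=\dots=\lambda_{i+\nu-1}^+$ has multiplicity $\nu$ and lies at distance
$\gtrsim i^{-1/m}\lambda_i^+$ from the rest of the spectrum. Then $\nu\asymp i^{1-1/m}$, and
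\[
\Big(\frac1\nu\sum_{k=i}^{i+\nu-1}\Big(\frac{\lambda_k^+(T_n)}{\lambda_k^+}-1\Big)^2\Big)^{1/2}
=(1+o_P(1))\sqrt{\frac\nu n}.
\]
\item[\textup{(c)}] If $n^{1-1/d}\log^An\le i\le n/\log^An$, then
\[
\frac{\lambda_i^+(T_n)}{\lambda_i^+}-1=(\theta+o_P(1))\,\frac in .
\]
\end{itemize}
\end{theorem}

By (b) and (c), neither term in (a) can be improved in general by more than logarithmic
factors.

The value of $\theta$ is what Lawley's bias formula \cite{Law} predicts: it is the
suitably regularized limit of $i^{-1}\sum_k\lambda_k/(\lambda_i^+-\lambda_k)$. That
formula concerns a fixed simple eigenvalue of a Gaussian sample covariance, and a similar
constant appears for fixed $i$ in \cite{CH,Aal}. In the range of (c), the scale $i/n$
exceeds the relative gaps, and we know of no earlier proof.

Our proof uses an equation of Marchenko--Pastur type. In physics it arises as a high
density approximation for Euclidean random matrices \cite{MPZ,GS}. To justify it, we
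derive concentration of the resolvent from $L^q$ bounds on eigenfunctions. Black, Drogin
and Hern\'andez \cite{BDH} used this strategy for the Anderson model.

\section{Illustrative examples}\label{sec:ex}

\subsection{The hemisphere graph}
Join two distinct sample points when $\langle X_j,X_{j'}\rangle\ge0$. The adjacency
matrix is $nT_n$ for $f=\mathbf 1_{[0,1)}$. We have $\lambda_l^*=0$ for even $l\ge2$, and
for odd $l$,
\[
\lambda_l^*=\frac{(-1)^{(l-1)/2}}{2\pi}\,\mathrm B\Big(\frac d2,\frac l2\Big),
\]
where $\mathrm B$ is the Beta function; see \cite{AV}. Thus (S) holds with
$p=2(d-1)/d>1$ and $a_-=a_+$. The separation in (b) holds because
$|\lambda_{l+2}^*/\lambda_l^*|=l/(l+d)$. Hypothesis (H) fails, but all three parts of
Theorem~\ref{thm:sphere} apply, with
\[
\theta=\frac{2\pi(d-1)}d\cot\frac\pi d>0 .
\]
On $\mathbb S^2$, the typical relative error is of order $i^{1/4}n^{-1/2}$ below
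$i=n^{2/3}$. Above this index it is asymptotic to $\frac{4\pi}{3\sqrt3}\,\frac in$. Both
statements hold within the logarithmic margins of the theorem.

\subsection{A positive kernel}
In \cite{AV}, the square of the preceding operator is studied as a substitute for it.
Its kernel is given by $f(t)=(\pi-\arccos t)/(2\pi)$. Here $p=(d-1)/d$ and $a_-=0$, so
$\theta=\frac{\pi(d-1)}d\cot\frac\pi d$. This is a Mercer kernel, and (c) gives its exact
error in a range of indices beyond the gap condition of \cite{SW}.

\section{Conclusion}
The relative error of a kernel eigenvalue is controlled by a local variance term of order
$n^{-1/2}$ and an effective dimension term of order $n^{-1}$. This holds without
positivity, summability or gaps, and on the sphere each term is the true error in its own
range. We have not determined the best logarithmic factors. Our exact asymptotics leave
out the window around $i=n^{1-1/d}$, the exponent $p=1$, and the circle. When $\theta=0$,
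part (c) shows only that the error is $o_P(i/n)$.

\appendix

\section{Proofs of the general results}

We keep the normalization $\lambda=1$ and the notation of Section~\ref{sec:steps}.

\subsection{Proof of Proposition~\ref{prop:count}}
Consider
\begin{equation}\label{eq:block}
\mathcal B(t)=\begin{pmatrix}t-E&-\Phi\\-\Phi^T&\Lambda^{-1}\end{pmatrix}.
\end{equation}
The inertia of a symmetric matrix is the sum of the inertias of an invertible diagonal
block and of its Schur complement. Eliminating $\Lambda^{-1}$ gives
$\ind_-\mathcal B(t)=\ind_-\Lambda+\ind_-(t-T_n)$. Eliminating the positive definite
block $t-E$ gives $\ind_-\mathcal B(t)=\ind_-(\Lambda^{-1}-G(t)/t)$. Equating the two
proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:gram}}
Let $F$ be an essentially bounded measurable map from $\Omega$ to a separable Hilbert
space. For $J\subset[n]$, define $\widehat F_Jh=n^{-1/2}(\langle F(X_j),h\rangle)_{j\in J}$,
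and put
\[
\sigma(F)=\sup_{\|h\|=1}\|\langle F,h\rangle\|_2,\qquad
\kappa(F)=\sqrt{q/n}\,\Big\|\max_{j\le n}\|F(X_j)\|\Big\|_{(2q)} .
\]

\begin{lemma}\label{lem:sample}
Let $F,F'$ be two such maps, into spaces of dimension at most $k\le\infty$. If
$q\ge2\vee\log(2(n\wedge k))$, then
\begin{align}
\|\widehat F_J\|_{(2q)}&\le\sigma(F)+C\kappa(F),\label{eq:s1}\\
\Big\|\widehat F_J^*\widehat F'_J-\tfrac{|J|}n\textstyle\int F\otimes F'\,d\mu\Big\|_{(q)}
&\lesssim\kappa(F)\sigma(F')+\kappa(F')\sigma(F)+\kappa(F)\kappa(F').\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
We follow \cite{Rud}. The noncommutative Khintchine inequality \cite{LP} implies that,
for fixed $k_1\times k_2$ matrices $B_j$, independent signs $\epsilon_j$ and
$q\ge2\vee\log(k_1+k_2)$,
\[
\Big\|\sum_j\epsilon_jB_j\Big\|_{(q)}\lesssim
\sqrt q\,\Big(\Big\|\sum_jB_jB_j^T\Big\|\vee\Big\|\sum_jB_j^TB_j\Big\|\Big)^{1/2}.
\]
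Symmetrize the sum in \eqref{eq:s2} and apply this, given the sample, to
$B_j=F(X_j)\otimes F'(X_j)/n$. The sampled vectors span spaces of dimension at most
$n\wedge k$. By Cauchy--Schwarz, the left side of \eqref{eq:s2} is then
\[
\lesssim\kappa(F)\|\widehat F'_J\|_{(2q)}+\kappa(F')\|\widehat F_J\|_{(2q)}.
\]
For $F'=F$, this shows that $x=\|\widehat F_J\|_{(2q)}$ satisfies
$x^2\le\sigma(F)^2+C\kappa(F)x$, which gives \eqref{eq:s1}. Substituting back gives
\eqref{eq:s2}.
\end{proof}

Proposition~\ref{prop:gram} is the case $F=F'=\Delta^{-1/2}\phi$, $J=[n]$, combined with
Markov's inequality $\mathbb P(\|Z\|>e\|Z\|_{(q)})\le e^{-q}$.\qed

\subsection{Proof of Proposition~\ref{prop:res}}
We have $\|T_U\|\le\tau$ and $T_U\phi=0$. By the definition of $\M$, almost everywhere,
\begin{equation}\label{eq:facts}
\|\phi(x)\|^2\lesssim\M,\qquad
\|U(x,\cdot)\|_2^2=\sum_{k>R}\lambda_k^2\phi_k(x)^2\le\M,\qquad\|U\|_\infty\lesssim\M .
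\end{equation}
For the last bound, note that the terms with $\tau<|\lambda_k|\le1$ contribute at most
$\|\phi(x)\|\,\|\phi(y)\|$.

Fix $J\subset[n]$. Let $\Phi_J=\widehat\phi_J$, and define the random maps
\[
u(x)=n^{-1/2}(U(X_j,x))_{j\in J},\qquad v(x)=\Phi_J^Tu(x).
\]
Apply Lemma~\ref{lem:sample} with $F(y)=U(y,\cdot)\in L^2(\mu)$ and $F'=\phi$. Here
$\sigma(F)\le\tau$, $\sigma(\phi)\le1$, $\kappa(F)+\kappa(\phi)\lesssim\sqrt r$ and
$\int F\otimes\phi\,d\mu=0$. Since $\sigma(u)=\|\widehat F_J\|$ and
$\sigma(v)=\|\widehat F_J^*\Phi_J\|$, we get
\begin{equation}\label{eq:uv1}
\|\sigma(u)\|_{(q)}\le\tau+C\sqrt r,\qquad\|\sigma(v)\|_{(q)}\lesssim\sqrt r .
\end{equation}
Next fix $x$, and apply the lemma with exponent $2q$ to $\phi$ and the scalar function
$U(\cdot,x)$. This function has $\sigma\le\sqrt\M$ and $\kappa\lesssim\sqrt{\M r}$. Hence,
for almost every $x$,
\begin{equation}\label{eq:uv2}
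\|u(x)\|_{(2q)}\lesssim\sqrt\M,\qquad\|v(x)\|_{(2q)}\lesssim\sqrt{\M r}.
\end{equation}
Regard $u$ and $v$ as fixed maps and compute their $\kappa$ with an independent sample.
Bounding the maximum by a sum costs a factor $n^{1/2q}\le e$. So \eqref{eq:uv2} and
Fubini's theorem give $\|\kappa(u)\|_{(2q)}\lesssim\sqrt r$ and
$\|\kappa(v)\|_{(2q)}\lesssim r$.

Let $L\subset[n]$ be disjoint from $J$. The corresponding block of $E$ satisfies
$E_{LJ}=\widehat u_L$ and $E_{LJ}\Phi_J=\widehat v_L$. Moreover,
$\int\phi\otimes v\,d\mu=0$. Apply the lemma conditionally on $(X_j)_{j\in J}$, and then
use \eqref{eq:uv1} and the bounds on $\kappa(u),\kappa(v)$. This gives
\[
\|E_{LJ}\|_{(q)}\le\tau+C\sqrt r,\qquad\|E_{LJ}\Phi_J\|_{(q)}\lesssim\sqrt r,\qquad
\|\Phi_L^TE_{LJ}\Phi_J\|_{(q)}\lesssim r .
\]
The off-diagonal part of $E$ is four times the average of the blocks $E_{J^cJ}$, padded
with zeros, over all subsets $J$. The diagonal part has norm $\lesssim\M/n$, and
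$\|\Phi\|_{(2q)}\lesssim1$. Therefore
\[
\|E\|_{(q)}\le4\tau+C\sqrt r,\qquad\|E\Phi\|_{(q)}\lesssim\sqrt r,\qquad
\|\Phi^TE\Phi\|_{(q)}\lesssim r .
\]
Since $4e\tau<1/4$, Markov's inequality gives the three bounds, and \eqref{eq:G} gives
the bound on $G(z)$. For a subsample, average over the partitions of that subsample.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:weyl}}
If $R=0$, the theorem follows from $\|E\|\le1/4$. Otherwise, put
\[
\Delta_k=\frac{|\lambda_k-1|+\eps}{|\lambda_k|}.
\]
Then $\Delta_k\ge\eps$. Separating the terms with $|\lambda_k-1|\le1/2$, we find
\[
\sum_{k\le R}\Delta_k^{-1}\phi_k^2\le\frac{3\V(1,\eps)}{2\eps}+3\|\phi\|^2 .
\]
Use Proposition~\ref{prop:res} with $q=2+\log(4n/\alpha)$, and
Proposition~\ref{prop:gram} with $q=2+\log(2R/\alpha)\lesssim\log(2\D/\alpha)$. Condition
\eqref{eq:cond} forces $\D\le\M\le n$, and so $r+r'\lesssim\eps/C_0$. With probability at
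least $1-\alpha$, we thus have $\|E\|\le1/4$ and
\begin{equation}\label{eq:beta}
\beta:=\sup_{t\ge1/2}\|\Delta^{-1/2}(G(t)-I)\Delta^{-1/2}\|
\lesssim\sqrt{(r+r')/\eps}.
\end{equation}
For large $C_0$ we get $\beta\le1/4$. Then $G(t)-t\Lambda^{-1}$ lies, in the semidefinite
order, between the two diagonal matrices with entries
\[
\frac{\lambda_k-t}{\lambda_k}\pm\frac{|\lambda_k-1|+\eps}{4|\lambda_k|}.
\]
At $t=1+\eps$, the upper entry is negative whenever $0<\lambda_k\le1$. At $t=1-\eps$, the
lower entry is positive whenever $\lambda_k\ge1$ or $\lambda_k<0$.
Proposition~\ref{prop:count} now gives both inequalities of the theorem.

For the corollary, write $\frac\eps{x+\eps}=\int_x^\infty\frac{\eps\,dt}{(t+\eps)^2}$. Then
\begin{equation}\label{eq:V}
\V(\lambda,\eps)\le\int_0^\infty\frac{\eps\,(V+M(t\wedge\frac12))}{(t+\eps)^2}\,dt
=V+\eps M\log\Big(1+\frac1{2\eps}\Big).
\end{equation}
The chosen $\eps$ is at least $M/n$, so the logarithm is at most $\log(2n/M)$. Hence
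\eqref{eq:cond} holds when $C$ is large.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}
Repeat the preceding argument with $\eps=g$. Now $r+r'\lesssim\zeta$, so
$\beta\lesssim\sqrt{\zeta/g}$, and we may assume that $\beta\le1/8$. Let
$P=\{k:\lambda_k=1\}$ and $Q=[R]\setminus P$. Since $\Delta_k=g$ on $P$, letting
$t\to\infty$ in \eqref{eq:beta} gives $\|\Gamma-I\|\le g/8$.

Let $|t-1|\le g/2$ and $B=G(t)-t\Lambda^{-1}$. The $QQ$ block of
$\Delta^{-1/2}B\Delta^{-1/2}$ is within $\beta$ of the diagonal matrix with entries
\[
\operatorname{sgn}(\lambda_k)\,\frac{\lambda_k-t}{|\lambda_k-1|+g}.
\]
These have modulus at least $1/4$. So the block has an inverse of norm at most $8$, and
it has $i-1+\ind_-\Lambda$ positive eigenvalues. It follows that
$\|B_{PQ}B_{QQ}^{-1}B_{QP}\|\le8g\beta^2\lesssim\zeta$. Also
$\|G(t)_{PP}-\Gamma\|\lesssim\zeta$. Taking the Schur complement in
Proposition~\ref{prop:count}, we obtain
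\[
N_n(t)=i-1+\ind_+(\Gamma-t+Z(t)),\qquad\|Z(t)\|\le C\zeta .
\]
The points $t=\gamma_k\pm2C\zeta$ satisfy $|t-1|\le g/2$. Evaluating there gives
$|\lambda_{i+k-1}^+(T_n)-\gamma_k|\le2C\zeta$.\qed

\section{Proof of Theorem~\ref{thm:sphere}}

\subsection{Parts (a) and (b)}
Consider a residue class of degrees on which $c_l\ne0$. By (S), the conditions
$|\lambda_l^*|>t$ and $l<(|c_l|/t)^{p/m}$ agree, except for $O(1)$ degrees next to the
threshold. Summing the dimensions $d_l$ gives, for all $t>0$,
\begin{equation}\label{eq:weyl}
|N_\pm(t)-a_\pm t^{-p}|\lesssim t^{-p}\wedge t^{-p(1-1/m)} .
\end{equation}
Let $0<\lambda\le\|T_W\|$ and $M=a_+\lambda^{-p}$. By the addition theorem and
\eqref{eq:weyl}, the middle term in the definition of $\M(\lambda)$ is $O(M)$. So is the
last one. For $p<1$, the expansion converges uniformly to $W$, and
$\sum_{|\lambda_k|\le\lambda}|\lambda_k|\lesssim\lambda M$. For $p>1$, we use
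$\|W\|_\infty+\sum_{|\lambda_k|>\lambda}|\lambda_k|\lesssim\lambda M$. Hence
Corollary~\ref{cor:weyl} applies with $V\asymp M^{1-1/m}$ and a constant multiple of $M$.
At $\lambda=\lambda_i^+$, \eqref{eq:weyl} gives
\begin{equation}\label{eq:iM}
i=M+O(M^{1-1/m}),
\end{equation}
and (a) follows.

In (b), the eigenspace is a sum of $O(1)$ harmonic spaces of degree $\asymp i^{1/m}$, so
$\nu\asymp i^{1-1/m}$. Apply Theorem~\ref{thm:linear} with $g\asymp i^{-1/m}$ and
$\alpha=1/n$. By \eqref{eq:V}, $\zeta\lesssim(i/n)\log^2n$, which is both $o(g)$ and
$o(\sqrt{\nu/n})$. It remains to show that $\tr(\Gamma-I)^2=(1+o_P(1))\nu^2/n$.

The projection onto the eigenspace has a kernel $Z$ with
$|Z|\le Z(x,x)=\|Z(x,\cdot)\|_2^2=\nu$. Hence $\tr\Gamma=\nu$ and
\[
\tr(\Gamma-I)^2=\frac{\nu(\nu-1)}n+\frac1{n^2}\sum_{j\ne j'}\big(Z(X_j,X_{j'})^2-\nu\big).
\]
The terms belonging to different unordered pairs are centered and uncorrelated. The last
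expression therefore has variance at most $2\nu^3/n^2=o(\nu^4/n^2)$.\qed

\subsection{Setting for part (c)}
Divide $W$ by $\lambda_i^+$, keeping $M=a_+(\lambda_i^+)^{-p}$ from \eqref{eq:iM}. Put
$\rho=M/n$, $\ell=M^{1/m}$, $b_+=1$ and $b_-=a_-/a_+$. Then \eqref{eq:weyl} becomes
\begin{equation}\label{eq:weyl2}
|N_\pm(t)-b_\pm Mt^{-p}|\lesssim(Mt^{-p})^{1-c}\qquad\text{for every }c\in[0,1/m].
\end{equation}
Fix $c_*\in(0,1/m]$, with $p(1-c_*)>1$ in the case $p>1$, and put
\[
\ee=\rho^{1/4}+(\rho\ell)^{-1}+M^{-c_*}.
\]
We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le y(\log n)^C$ for large $n$, where $C$
depends only on $f$ and $d$. In the range of (c) we have $\ee\lesssim(\log n)^{-A/4}$. We
choose $A$ last, so that each of the finitely many quantities below that are
$O_\prec(\ee)$ tends to zero. For large $n$ we have $\ell^{-1}\le\rho$, and since $m\ge2$,
\begin{equation}\label{eq:nrho}
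n\rho^3=M\rho^2\ge1 .
\end{equation}
Let $K=(\log n)^{3/p}$, $\eta_0=\rho/\log n$ and
\[
\mathcal Z=\{z:\ 3/4\le\re z\le2K,\ \eta_0\le\im z\le1\}.
\]
Throughout, $\eta=\im z$, and estimates are uniform in $z$. Define
\[
s_0(z)=\frac1n\Big(W(x,x)+\sum_k\frac{\lambda_k^2}{z-\lambda_k}\Big),\qquad
h(z)=(\theta-\ii\pi p)z^{-p},\qquad\chi(z)=zh(z).
\]

\begin{lemma}\label{lem:s0}
If $1/2\le\re z\le3K$ and $\eta_0\le\eta\le2$, then
$s_0(z)-\rho\chi(z)\prec\rho\ee$ and $s_0'(z)-\rho\chi'(z)\prec\rho\ee/\eta$.
\end{lemma}

\begin{proof}
We prove the first bound for $1/4\le\re z\le4K$ and $\eta_0/2\le\eta\le3$. The second
then follows from Cauchy's estimate on a disc of radius $\eta/8$.

If $p<1$, put $F(t)=zt/(z-t)$. Then $ns_0(z)=\sum_kF(\lambda_k)$, because
$W(x,x)=\sum_k\lambda_k$. If $p>1$, put $F(t)=t^2/(z-t)$. The same identity then holds up
to the term $W(x,x)=O(M^{1/p})=O(M^{1-c_*})$. In both cases,
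\[
\sum_kF(\lambda_k)=\int_0^\infty\big(N_+(t)F'(t)-N_-(t)F'(-t)\big)\,dt .
\]
Replace $N_\pm(t)$ by $b_\pm Mt^{-p}$. On $t\le10K$, \eqref{eq:weyl2} with $c=1/m$ shows
that the error is $\prec M/(\ell\eta)\prec M\ee$. On $t>10K$, the choice $c=c_*$ shows
that it is $\prec M^{1-c_*}$. After integration by parts, the main term is
\[
Mp\int_0^\infty\big(F(t)+b_-F(-t)\big)t^{-p-1}dt
=-M\frac{\pi p}{\sin\pi p}\,(e^{\ii\pi p}+b_-)\,z^{1-p}=M\chi(z).
\]
Here we used $\int_0^\infty t^{a-1}(w+t)^{-1}dt=\pi w^{a-1}/\sin\pi a$, with $a=1-p$ or
$a=2-p$, at $w=z$ and $w=e^{-\ii\pi}z$.
\end{proof}

\subsection{A priori resolvent bounds}
For $J\subset[n]$, let $T_J$ be the corresponding principal submatrix of $T_n$. Put
$\Res_J=(z-T_J)^{-1}$, $w_J(x)=n^{-1/2}(W(X_j,x))_{j\in J}$, and
\[
S_J(x,y)=W(x,y)+w_J(x)^T\Res_Jw_J(y),\qquad s_J(x)=S_J(x,x)/n .
\]
Note that $\im s_J\le0$, so that $|z-s_J|\ge\eta$.

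An event is \emph{overwhelming} if its complement has probability $O(n^{-D})$ for every
$D$. Suppose that a bound holds overwhelmingly for each $x$, uniformly in $x$. By Fubini
and Markov, it then holds overwhelmingly for all $x$ outside a set of measure $n^{-D}$,
for any fixed $D$. The quantities $S_J$, $(z-s_J)^{-1}$, $u$ and $v$ are always bounded
by a fixed power of $n$. Exceptional events and sets therefore contribute negligibly to
the expectations and integrals below.

\begin{lemma}\label{lem:apriori}
Fix $z\in\mathcal Z$, $x\in\mathbb S^{d-1}$, and $J$ with $|J|\ge n-2$. With overwhelming
probability,
\[
s_J(x)\prec\rho,\qquad\|S_J(x,\cdot)\|_2^2\prec\frac M\eta,\qquad
\|S_J\|_{L^2\to L^2}\prec\frac1\eta,\qquad\|S_J(x,\cdot)\|_4^4\prec M^3\rho^{-1/2}.
\]
\end{lemma}

\begin{proof}
Form $E,\Phi,G,u,v$ from the points in $J$, and take $q=\log^2n$. On the sphere,
\eqref{eq:facts} and \eqref{eq:uv2} hold at every point. By Proposition~\ref{prop:res},
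\eqref{eq:uv1} and \eqref{eq:uv2}, the following hold overwhelmingly for each fixed $y$:
\begin{equation}\label{eq:good}
\begin{gathered}
\|E\|\le\tfrac14,\qquad\|E\Phi\|^2+\|\Phi^TE\Phi\|\prec\rho,\\
\sigma(u)^2+\rho^{-1}\sigma(v)^2\prec1,\qquad\|u(y)\|^2+\rho^{-1}\|v(y)\|^2\prec M .
\end{gathered}
\end{equation}

\emph{Weights.} Let $\eta'=\eta\vee\rho(\log n)^B$ and $z'=\re z+\ii\eta'$, where $B$ is
fixed below. Put $\Delta_k=|z'/\lambda_k-1|$ and $\psi=\Delta^{-1/2}\phi$. Then
\[
\Delta_k^{-1}\le1+\frac{|z'|}{|z'-\lambda_k|}\prec\frac1{\eta'}.
\]
Only degrees $l\lesssim\ell$ occur in $\phi$; write $\Delta_{(l)}$ for the weight of
degree $l$. By (S), an interval of length $t$ in $[1/4,\infty)$ contains $\lambda_l^*$ for
$O(1+t\ell)$ degrees. Since $\eta'\ge1/\ell$, a dyadic summation gives
\begin{equation}\label{eq:weights}
\sum_l\Delta_{(l)}^{-1}\prec\ell,\qquad\|\psi(y)\|^2=\sum_ld_l\Delta_{(l)}^{-1}\prec M .
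\end{equation}
Lemma~\ref{lem:sample}, \eqref{eq:G} and \eqref{eq:good} now give, overwhelmingly,
\[
\|\Delta^{-1/2}(G(z')-I)\Delta^{-1/2}\|\prec\sqrt{\rho/\eta'}.
\]
The implied power of $\log n$ does not depend on $B$. Fix $B$ so that this norm is at
most $1/2$.

\emph{Inversion.} Put $H=\Phi\Lambda\Delta^{1/2}$. By the Woodbury identity,
\[
Y(z):=\Delta^{1/2}\big(\Lambda^{-1}-G(z)/z\big)^{-1}\Delta^{1/2}
=\Delta\Lambda+H^T\Res_J(z)H .
\]
The matrix $z'Y(z')^{-1}$ is within $1/2$ of a diagonal unitary matrix, so
$\|Y(z')\|\le2|z'|$. Taking imaginary parts gives $\eta'\|\Res_J(z')H\|^2\le2|z'|$. By the
spectral theorem, $\|\Res_J(z)H\|\le(\eta'/\eta)\|\Res_J(z')H\|$. The resolvent identity
then yields $\|Y(z)-Y(z')\|\le2|z'|\eta'/\eta$. Hence $\|Y(z)\|\prec1$.

\emph{Representation.} Evaluate the bilinear form of $\mathcal B(z)^{-1}$, from
\eqref{eq:block}, on the vectors $(u(x),\phi(x))$ and $(u(y),\phi(y))$. Since
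$w_J=u+\Phi\Lambda\phi$, eliminating $\Lambda^{-1}$ gives $S_J(x,y)-U(x,y)$. Eliminating
$z-E$ instead, we find
\[
S_J(x,y)=U(x,y)+u(x)^T(z-E)^{-1}u(y)+\tilde\psi(x)^TY(z)\tilde\psi(y),
\]
where
\[
\tilde\psi=\psi+\Delta^{-1/2}\Phi^T(z-E)^{-1}u
=\psi+z^{-1}\Delta^{-1/2}\big(v+(E\Phi)^T(z-E)^{-1}u\big).
\]
Put $\Psi=(\psi,u,\rho^{-1/2}v)$. Since $\|\Delta^{-1/2}\|\prec\rho^{-1/2}$, we conclude that
\[
S_J(x,y)=U(x,y)+\Psi(x)^TQ\Psi(y)
\]
for a matrix $Q$, independent of $x$ and $y$, with $\|Q\|\prec1$. We have
$\|\Psi(x)\|^2\prec M$ and $\sigma(\Psi)^2\prec1/\eta$. Together with \eqref{eq:facts},
these give the first three bounds.

\emph{The $L^4$ bound.} As $\|U(x,\cdot)\|_4^4\lesssim M^3$, it suffices to prove
$\|a^T\Psi\|_4^4\prec M\rho^{-1/2}$ for all unit vectors $a$. For the components $u$ and
$\rho^{-1/2}v$, the second line of \eqref{eq:good} gives the stronger bound $O_\prec(M)$.

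For $\psi$ we use Sogge's theorem \cite{Sogge}: a spherical harmonic $Y_l$ of degree $l$
on $\mathbb S^m$, $m\ge2$, satisfies $\|Y_l\|_6\lesssim(1+l)^{m/3-1/2}\|Y_l\|_2$. Write
$a^T\psi=\sum_l\Delta_{(l)}^{-1/2}Y_l$ with $\sum_l\|Y_l\|_2^2\le1$. Cauchy--Schwarz and
\eqref{eq:weights} give $\|a^T\psi\|_6\prec\ell^{m/3}$. Therefore
\[
\|a^T\psi\|_4^4\le\|a^T\psi\|_2\,\|a^T\psi\|_6^3\prec\rho^{-1/2}M .\qedhere
\]
\end{proof}

\subsection{The self-consistent equation}
Put
\[
\K(z)=\tr(z-T_n)^{-1}-\frac nz-\frac{ns_0(z)}{z^2}.
\]

\begin{lemma}\label{lem:K}
For $z\in\mathcal Z$, we have
$\E\big|\K(z)+\frac12M\rho\,(h^2)'(z)\big|\prec M\rho\,\ee/\eta$.
\end{lemma}

\begin{proof}
Let $j\notin J$ and $J'=J\cup\{j\}$. Block inversion gives
\begin{equation}\label{eq:cav}
\Res_{J'}=(\Res_J\oplus0)+\frac{\mathbf b\mathbf b^T}{z-s_J(X_j)},\qquad
\mathbf b=\big(n^{-1/2}\Res_Jw_J(X_j),\,1\big).
\end{equation}
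Since $\mathbf b^Tw_{J'}(y)=n^{-1/2}S_J(X_j,y)$, it follows that
\begin{align}
S_{J'}(x,y)-S_J(x,y)&=\frac{S_J(x,X_j)S_J(X_j,y)}{n\,(z-s_J(X_j))},\label{eq:cav1}\\
(\Res_{J'}w_{J'}(y))_j&=\frac{S_J(X_j,y)}{\sqrt n\,(z-s_J(X_j))}.\label{eq:cav2}
\end{align}

\emph{Fluctuations.} The Efron--Stein inequality states that
$\operatorname{Var}Z\le\sum_j\E|Z-Z_j|^2$ whenever each $Z_j$ is a function of the sample
without $X_j$. Let $J=[n-1]$ and $\bar s=\E s_J(x)$. By rotation invariance, $\bar s$
does not depend on $x$. From \eqref{eq:cav1} and the $L^4$ bound of
Lemma~\ref{lem:apriori},
\begin{equation}\label{eq:var}
\E|s_J(x)-\bar s|^2\prec n^{-3}M^3\rho^{-1/2}=\rho^{5/2}.
\end{equation}
In \eqref{eq:cav}, we have $|\mathbf b^T\mathbf b-1|\le|\im s_J(X_j)|/\eta$. Hence
$\tr\Res_{[n]}-\tr\Res_J-1/z\prec\rho/\eta$ overwhelmingly. By Efron--Stein and
\eqref{eq:nrho},
\begin{equation}\label{eq:fluct}
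\E|\K(z)-\E\K(z)|\prec\sqrt n\,\rho/\eta\le M\rho^{3/2}/\eta .
\end{equation}
Put $\omega=z-\bar s$, so that $\bar s\prec\rho$ and $\im\omega\ge\eta$. The last
diagonal entry of $\Res_{[n]}$ is $(z-s_J(X_n))^{-1}$. Expanding it around $1/\omega$,
the linear term has mean zero, so \eqref{eq:var} gives
\begin{equation}\label{eq:mean}
\E\tr(z-T_n)^{-1}=n/\omega+O_\prec(n\rho^{5/2}).
\end{equation}

\emph{The equation for $\bar s$.} Fix $y$, and put
\[
W_y=W(\cdot,y),\qquad\bar S(x)=\E S_{[n]}(x,y),\qquad
F(x)=\omega\,\E\frac{S_J(x,y)}{z-s_J(x)} .
\]
By \eqref{eq:cav2} and exchangeability, $\bar S=W_y+\omega^{-1}T_WF$ at every point. The
difference $e=F-\bar S$ is, by \eqref{eq:cav1},
\[
e(x)=\E\Big[\frac{s_J(x)-\bar s}{z-s_J(x)}\,S_J(x,y)\Big]
-\frac1n\,\E\int\frac{S_J(x,x')S_J(x',y)}{z-s_J(x')}\,d\mu(x').
\]
Use Cauchy--Schwarz and \eqref{eq:var} for the first term, and the operator bound of
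Lemma~\ref{lem:apriori} for the second. With the $L^2$ bound of that lemma and
\eqref{eq:nrho}, this gives
\[
\|e\|_2\prec\Big(\rho^{5/4}+\frac1{n\eta}\Big)\sqrt{M/\eta}\prec\rho^{5/4}\sqrt{M/\eta}.
\]
Solving for $F$ gives $F=\omega(\omega-T_W)^{-1}(W_y+e)$. By the addition theorem,
\[
\bar S(y)=ns_0(\omega)+\int e\cdot(\omega-T_W)^{-1}W_y\,d\mu .
\]
Lemma~\ref{lem:s0} shows that
$\|(\omega-T_W)^{-1}W_y\|_2^2=n|\im s_0(\omega)|/\im\omega\prec M/\eta$. Also,
$\bar S(y)-n\bar s\prec\rho/\eta$ by \eqref{eq:cav1}. Dividing by $n$, we arrive at
\begin{equation}\label{eq:sce}
\bar s=s_0(z-\bar s)+O_\prec(\rho^{9/4}/\eta).
\end{equation}

\emph{Expansion.} Since $\rho/\eta\prec1$, \eqref{eq:sce} and Lemma~\ref{lem:s0} give
$\bar s=\rho\chi(z)+O_\prec(\rho\ee)$. The segment from $z$ to $z-\bar s$ has imaginary
part at least $\eta$. Integrating $s_0'$ along it in \eqref{eq:sce}, we get
\[
\bar s=s_0(z)-\rho^2\chi(z)\chi'(z)+O_\prec(\rho^2\ee/\eta).
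\]
Insert these two expressions in
$1/\omega=1/z+\bar s/z^2+\bar s^2/z^3+O_\prec(\rho^3)$, and use \eqref{eq:mean}:
\[
\E\K(z)=n\rho^2\Big(\frac{\chi^2}{z^3}-\frac{\chi\chi'}{z^2}\Big)
+O_\prec(n\rho^2\ee/\eta).
\]
The bracket equals $-\frac12(h^2)'$, and $n\rho^2=M\rho$. Together with
\eqref{eq:fluct}, this proves the lemma.
\end{proof}

\subsection{Proof of part (c)}
Put $\xi=N_n-N_+$. Fix a real number $x$ and let $t=1+x\rho$. Only countably many numbers
are eigenvalues of $T_n$ with positive probability. After changing $t$ and $K$ by
$o(\rho)$, we may therefore assume that almost surely neither is an eigenvalue of $T_n$
or of $T_W$.

First we bound $\xi(K)$. At any level in $[K/2,2K]$, the conclusion of
Corollary~\ref{cor:weyl} holds with $\alpha=1/n$ and a common value
\[
\eps\lesssim\sqrt{(\rho/\ell)\log n}+\rho K^{-p}\log^2n=o(\rho).
\]
Applying it at the levels $(1\pm2\eps)K$ gives, with probability at least $1-2/n$,
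\[
N_+((1+2\eps)K)\le N_n(K)\le N_+((1-2\eps)K).
\]
By \eqref{eq:weyl2}, $|\xi(K)|\lesssim M\eps+M/\ell=o(M\rho)$ on this event.

The function $\K$ is meromorphic on $\re z>0$ and real on the real axis. Each eigenvalue
of $T_n$ there contributes a residue $1$, and each eigenvalue of $T_W$ a residue $-1$.
Let $\mathcal C$ be the polygonal path $t\to t+\ii\to K+\ii\to K$. Then
\[
\xi(t)-\xi(K)=-\frac1\pi\im\int_{\mathcal C}\K(z)\,dz .
\]
By Lemma~\ref{lem:K}, the part of $\mathcal C$ with $\im z\ge\eta_0$ contributes
\begin{equation}\label{eq:long}
\frac{M\rho}{2\pi}\im\big(h(K+\ii\eta_0)^2-h(t+\ii\eta_0)^2\big)+o_P(M\rho)
=p\theta M\rho+o_P(M\rho).
\end{equation}
Here we used $h(K+\ii\eta_0)\to0$ and $h(t+\ii\eta_0)\to\theta-\ii\pi p$.

It remains to bound the two short vertical segments. Let $t'\in\{t,K\}$ and
$z_0=t'+\ii\eta_0$. For a real symmetric matrix $B$ without the eigenvalue $t'$, put
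$m_B(z)=\tr(z-B)^{-1}$. We use an inequality of Pleijel type:
\begin{equation}\label{eq:pleijel}
\Big|\int_0^{\eta_0}\re m_B(t'+\ii y)\,dy-\eta_0\re m_B(z_0)\Big|
\lesssim\eta_0\,|\im m_B(z_0)| .
\end{equation}
For a single eigenvalue $t'-a\eta_0$, it reads
$|\arctan(1/a)-a/(1+a^2)|\lesssim1/(1+a^2)$, which is elementary. The general case
follows by summation. Next, for $\re z\ge1/2$,
\[
\frac{ns_0(z)}{z^2}=m_\Lambda(z)-\frac Rz
+\frac1{z^2}\Big(U(y,y)+\sum_{k>R}\frac{\lambda_k^2}{z-\lambda_k}\Big)=m_\Lambda(z)+O(M).
\]
Thus $\K=m_{T_n}-m_0-m_\Lambda+O(M)$, where $m_0(z)=n/z$. Lemmas~\ref{lem:s0}
and~\ref{lem:K} give $|m_\Lambda(z_0)|\lesssim M$ and $\E|\K(z_0)|\lesssim M$. Since
$|\im m_0(z_0)|\lesssim n\eta_0\le M$, we also have $\E|\im m_{T_n}(z_0)|\lesssim M$.
Apply \eqref{eq:pleijel} to $T_n$, to the zero matrix and to $\Lambda$. The contribution
of each short segment then has expected modulus $O(\eta_0M)=o(M\rho)$.

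Combining this with \eqref{eq:long} gives $\xi(t)=p\theta M\rho+o_P(M\rho)$. By
\eqref{eq:weyl2} and \eqref{eq:iM}, $N_+(t)=i-pxM\rho+o(M\rho)$. Hence
\[
N_n(t)=i+p(\theta-x)M\rho+o_P(M\rho).
\]
With probability tending to one, $\lambda_i^+(T_n)>t$ if $x<\theta$, and
$\lambda_i^+(T_n)\le t$ if $x>\theta$. Since $\lambda_i^+=1$ and $\rho\sim i/n$, this
proves (c).\qed

\end{document}
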